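# Continuous Rejection Losses Make Optimal Adversarial Robustness Learnable on Bounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In stratified adversarial robustness, a classifier may reject an input at a cost that does not increase with the size of the perturbation. We ask when the smallest total robust loss, over all selective classifiers, can be learned from data. For $\ell_p$ perturbations in dimension $d\ge2$, it can be learned uniformly over all distributions on every bounded cube if and only if the rejection loss decreases continuously to zero. No hypothesis class, smoothness assumption or slack in the attack radius is needed, and the data may even be an arbitrary online sequence. For nonzero Lipschitz rejection losses and cubes of side at least four times the attack budget, we find the minimax exponent for every $p$ and $d$. The rate is $n^{-1/d}$ under $\ell_\infty$ for $d\ge3$, and $n^{-2/(d+1)}$ under $\ell_2$ for $d\ge4$. It is the same for i.i.d. and adversarial sequences. For two classes and i.i.d. data, it is attained by one minimum cut followed by a slight widening of the rejection region. For two classes under $\ell_1$ or $\ell_\infty$ in fixed dimension, a polynomial-time online learner attains it up to logarithms.

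## 1 Introduction

Does a reject option make adversarial robustness easier to learn? Tramèr (2022) gave a reason for doubt. If rejecting a perturbed input is free, detection at radius $\epsilon$ is equivalent, ignoring computation, to classification at radius $\epsilon/2$. Rejection then only changes the radius.

Chen et al. (2023) argued that rejection should have a cost, which should be highest for small perturbations. They defined the *total robust loss* and studied two families of costs, step losses and ramp losses. Their theory starts from a given robust classifier and adds a rejection band around its decision boundary. It does not say whether the best selective classifier can be learned, or how much data this takes.

One would expect a negative answer. Even in ordinary classification, no learner approaches the Bayes risk uniformly over all distributions (Devroye, 1982). Existing rates for robust learning restrict the competing classifiers, restrict the distribution, or give the competitor a larger attack radius than the learner.

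We show that on a bounded domain, stratified rejection removes the need for all three. Step losses remain unlearnable, while ramp losses can be learned at a polynomial rate. Our results, all for $\ell_p$ perturbations in dimension $d\ge2$, are as follows.

- **A characterization.** The optimal total robust loss is learnable on every bounded cube exactly when the rejection loss decreases continuously to zero (Theorem 1).
- **Minimax rates.** For nonzero Lipschitz losses and all ramp losses, on cubes of side at least $4\epsilon$, we determine the i.i.d. and online rates up to constants. A logarithmic gap remains at one critical exponent (Theorem 2).
- **Efficient learners for two classes.** A minimum cut attains our i.i.d. upper bound in every $\ell_p$ norm (Theorem 3). In fixed dimension, a polynomial-time online learner is optimal up to logarithms under $\ell_1$ and $\ell_\infty$ (Theorem 4).

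### 1.1 Related Work

Classes of finite VC dimension are robustly learnable (Montasser et al., 2019). Their sample complexity is now known to be linear in the VC dimension (Montasser, 2026), with optimal rates (Hanneke & Shaeiri, 2026). These results do not cover the class of all classifiers. Zhang et al. (2026) give nonparametric minimax rates for adversarial classification under smoothness, density and margin assumptions. Jog (2021) estimates the optimal robust risk of noise-smoothed distributions using surface bounds for parallel sets.

Learning with tolerance (Ashtiani et al., 2023; 2025) and online learning against perturbed benchmarks (Montasser et al., 2025) evaluate the competitor at a larger radius. We use the same radius and loss on both sides. A continuous rejection loss lets the learner buy tolerance at a small price, and this underlies the positive half of Theorem 1. Using this observation at a single scale gives a suboptimal exponent.

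Deleting conflicting training points by vertex cover is due to Gottlieb et al. (2014) and, for robustness, Yang et al. (2020). Bhattacharjee & Chaudhuri (2020) study its consistency. Bhagoji et al. (2019) describe the optimal robust error through optimal transport. Our pruning objective is a graded version of this idea.

The closest technique is that of Han et al. (2020) for first-price auctions. They combine chaining (see also Cesa-Bianchi et al., 2017) with a "good expert" that is never much worse than its neighbors. Lemma 3 uses the same one-sided structure, in a form that also applies to empirical risk minimization and to our efficient online learner. That learner adapts response-based approachability (Bernstein & Shimkin, 2015) and the multiplicative update of Cesa-Bianchi et al. (2007).

## 2 Learning under Stratified Rejection

**Notations.** Fix $d\ge2$, $k\ge2$, $p\in[1,\infty]$ and a budget $\epsilon>0$. Write $\|\cdot\|$ for the $\ell_p$ norm, $|\cdot|$ for the Euclidean norm, and $\mathcal N(x,r)$ for the closed $\ell_p$ ball in $\mathbb R^d$. Clean examples $z=(x,y)$ lie in $Z=K\times[k]$, where $K=[0,D]^d$. We write $QA=\int A\,dQ$, and $P_n$ for the empirical measure of $z_1,\dots,z_n$. The symbol $\vee$ denotes a maximum. Constants may depend on $d,k,p,\epsilon,D$ and the rejection loss, but never on $n$ or the data.

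**Review.** A selective classifier is a Borel map $f:\mathbb R^d\to[k]\cup\{\bot\}$. A rejection loss is a non-increasing function $\ell:[0,\infty)\to[0,1]$. Following Chen et al. (2023), the loss of $f$ on a clean example is

$$\lambda_f(x,y)=\sup_{u\in\mathcal N(x,\epsilon)}\Big(\mathbf 1\{f(u)\notin\{y,\bot\}\}\vee\mathbf 1\{f(u)=\bot\}\,\ell(\|u-x\|)\Big).$$

The total robust loss under $Q$ is $Q\lambda_f$, and its optimal value is $L^*(Q)=\inf_fQ\lambda_f$.

Values of $\ell$ beyond $\epsilon$ are irrelevant, and **we set them to zero**. Continuity of $\ell$ therefore includes the condition $\ell(\epsilon)=0$. Let $\omega(\gamma)=\sup_r(\ell(r)-\ell(r+\gamma))$ be the modulus of continuity.

The ramp losses $(1-r/\epsilon)_+^\tau$ with $\tau>0$ are continuous. The step losses $\mathbf 1\{r\le\alpha_0\epsilon\}$ with $\alpha_0\in[0,1]$ are not. The step losses include the standard robust error ($\alpha_0=1$) and the robust error with detection ($\alpha_0=0$).

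**Two Learning Problems.** A batch learner, possibly randomized, receives $n$ i.i.d. examples from $Q$ and returns $\hat f$. The minimax excess loss is

$$\mathcal E_n=\inf_{\hat f}\sup_Q\ \big(\mathbb E\,Q\lambda_{\hat f}-L^*(Q)\big).$$

An online learner draws a classifier $f_t$ using $z_1,\dots,z_{t-1}$. It then pays $\lambda_{f_t}(z_t)$ and observes the clean example $z_t$. In particular, the attacker knows the classifier that was drawn. The minimax average regret is

$$\mathcal R_n=\inf_{\text{learners}}\ \sup_{z_1,\dots,z_n}\Big(\frac1n\sum_{t=1}^n\mathbb E\lambda_{f_t}(z_t)-L^*(P_n)\Big).$$

Returning $f_t$ for a uniformly random $t$ shows that $\mathcal E_n\le\mathcal R_n$.

**From Classifiers to Sets.** Put $\phi(r)=\ell((r-\epsilon)_+)$, with $\phi(\infty)=0$. Think of $S\subseteq Z$ as the examples we protect from misclassification, and define

$$g_S(x,y)=\begin{cases}\sup\{\phi(\|x-x'\|):(x',y')\in S,\ y'\ne y\}&\text{if }(x,y)\in S,\\ 1&\text{otherwise,}\end{cases}$$

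where $\sup\emptyset=0$. Let $S_y=\{x:(x,y)\in S\}$. For compact $S$ and $\gamma\ge0$, define

$$f_{S,\gamma}(u)=\begin{cases}y&\text{if $y$ is the only label with }\operatorname{dist}(u,S_y)\le\epsilon+\gamma,\\ \bot&\text{otherwise.}\end{cases}$$

**Lemma 1.** *For compact $S$ we have $\lambda_{f_{S,0}}\le g_S$. Conversely, let $S(f)$ be the set of examples with no misclassified perturbation under $f$. Then $g_{S(f)}\le\lambda_f$. Hence every finitely supported $P$ satisfies*

$$L^*(P)=\min_{S\subseteq\operatorname{supp}P}Pg_S.$$

The proof is in Appendix A.

## 3 Theoretical Analysis

We address two questions.

**Q1.** *For which rejection losses can the optimal selective classifier be learned?*

**Q2.** *How much data is needed, and does it matter whether the data are independent?*

**Theorem 1.** *Let $\ell$ be any rejection loss.*

*(a) If $\ell$ is continuous, then $\mathcal E_n\le\mathcal R_n\to0$ for every $D$.*

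*(b) If $\ell$ is not continuous, there are $D$ and $c>0$ such that $\mathcal R_n\ge\mathcal E_n\ge c$ for all $n$. For a step loss, this holds with $c=1/2$ for every $D\ge4\epsilon$.*

**Proof Sketch:** Widening the rejection region by $\gamma$ makes a classifier safe against small errors in the location of its boundaries, at a cost of order $\omega(\gamma)$. Thus finitely many classifiers nearly dominate all others. At a jump, arbitrarily many independent decisions fit into a bounded region, and each affects the loss on its own examples by a fixed amount. If the jump lies between two high costs, a classifier might avoid these decisions by giving up on one class. We prevent this with a chain of auxiliary points of geometrically decreasing mass. Appendices B and D.2 give the details. ∎

Call $\ell$ **regular of order $\tau$** in either of two cases:

- $\ell$ is Lipschitz on $[0,\infty)$ and not identically zero, and $\tau=1$. This includes ramp losses with exponent at least one.
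- $\ell$ is the ramp loss with exponent $\tau\in(0,1)$.

Define

$$q=\begin{cases}\min\{p,2\}&\text{if }p<\infty,\\1&\text{if }p=\infty,\end{cases}\qquad\qquad\theta=\frac{d-1}{q\tau}.$$

**Theorem 2.** *Let $\ell$ be regular of order $\tau$, and let $D\ge4\epsilon$. If $\theta\ne1$, then*

$$\mathcal E_n\asymp\mathcal R_n\asymp n^{-1/\max\{2,\,1+\theta\}}.$$

*If $\theta=1$, then $cn^{-1/2}\le\mathcal E_n\le\mathcal R_n\le Cn^{-1/2}\log n$ for $n\ge2$.*

For nonzero Lipschitz losses this gives:

| Perturbation norm | Dimension | Minimax rate |
|---|---|---|
| $\ell_1$ and $\ell_\infty$ | $d\ge3$ | $n^{-1/d}$ |
| $\ell_p$, $1<p<2$ | $d\ge3$ | $n^{-p/(d-1+p)}$ |
| $\ell_p$, $2\le p<\infty$ | $d\ge4$ | $n^{-2/(d+1)}$ |

**Proof Sketch:** For each $w>0$ we construct $\exp(O(w^{-\theta}))$ classifiers. One of them has a loss bound $G\le g^*+w$ at every point, where $g^*$ is the optimal loss function. A union bound over this family gives only $n^{-1/(2+\theta)}$.

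The improvement comes from optimality. The mean of $G$ cannot be smaller than that of $g^*$, so the one-sided bound forces the mean of $|G-g^*|$ to be at most $2w$. This variance bound does the work of a margin assumption, yet it holds for every data set. Chaining over $w$ gives the upper bound. For the lower bound, we hide about $w^{-\theta}$ rare points of total mass about $w$. Each is worth protecting only if it is present. See Appendices B and D.3. ∎

**Benefit of Stratification.** For a step loss, $\phi(r)=\mathbf 1\{r\le(1+\alpha_0)\epsilon\}$. The standard robust error at radius $(1+\alpha_0)\epsilon/2$ has the same $\phi$, so Lemma 1 extends Tramèr's equivalence to all step losses. A ramp loss is an average of step losses. Nevertheless, it is learnable at a polynomial rate on a domain where every step loss has $\mathcal E_n\ge1/2$. Stratification thus changes the statistical problem in a way that rescaling the attack radius does not.

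## 4 Proposed Learners

### 4.1 Pruning and Widening

**Algorithm 1 (Prune and Widen).** The input is a sample and a width $\gamma$.

1. Find a subset $\hat S$ of the sample that minimizes $P_ng_S$.
2. Return $f_{\hat S,\gamma}$.

The second step plays the role of the rejection band of Chen et al. (2023). Here its width tends to zero, and its purpose is generalization. Prediction takes one nearest-neighbor distance per class and no test-time attack.

**Theorem 3.** *Let $\ell$ be regular of order $\tau$. For a data-independent width $\gamma\asymp n^{-1/(\tau(1+\theta))}$, the expected excess loss of Algorithm 1 satisfies the upper bound of Theorem 2 for every $Q$. The same bound holds for $\mathbb E|P_ng_{\hat S}-L^*(Q)|$. If $k=2$, step 1 is one minimum cut in a graph with $O(n^2)$ nodes.*

The second claim bears on the existence question of Chen et al. (2023). Whether a distribution admits a selective classifier with small total robust loss can be estimated from a sample, with a distribution-free error bound.

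### 4.2 Arbitrary Sequences

Our online learner forecasts the distribution of the next example and responds to that forecast. A family of tests keeps the average forecast close to the observed data. Theorem 2 uses exponentially many tests. Using only dyadic cubes gives an efficient learner.

**Theorem 4.** *Let $k=2$, and fix $d,p,\epsilon,D$ and a regular loss of order $\tau$. Given routines that evaluate $\ell$ and the norm, there is an online learner with running time polynomial in $n$ and average regret $\widetilde O(n^{-\tau/(\tau+d-1)})$ on every sequence. For $p\in\{1,\infty\}$ and $D\ge4\epsilon$, this is optimal up to logarithmic factors.*

The analysis also handles input-dependent rejection losses, which Chen et al. (2023) left for future work.

**Proposition 1.** *The upper bounds of Theorems 2 and 3 extend in two ways.*

*(a) Each example may carry its own rejection loss, provided all these losses satisfy a known bound $\omega(\gamma)\le C\gamma^\tau$. The online learner needs to see the loss of round $t$ only after choosing $f_t$.*

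*(b) The cube $K$ may be replaced by a known compact subset of $\mathbb R^d$ with covering numbers at most $C\gamma^{-s}$ for $\gamma\le\epsilon$. One may then take $\theta=s/\tau$, with constants that do not otherwise depend on $d$.*

## 5 Conclusion and Discussion

Continuity of the rejection loss decides whether optimal robustness can be learned on bounded domains without distributional assumptions. For regular losses, independence of the data does not improve the exponent.

**Limitations & Future Work.** The sample complexity is exponential in the dimension. Theorem 2 shows that this is unavoidable when competing with all classifiers, and we make no empirical claim about image data. The batch learner needs the rejection losses on its sample. We leave open the logarithmic gap at $\theta=1$, efficient optimal learning for $k\ge3$, and efficient optimal online learning for $1<p<\infty$.

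## References

- Ashtiani, H., Pathak, V., and Urner, R. Adversarially robust learning with tolerance. *ALT*, 2023.
- Ashtiani, H., Pathak, V., and Urner, R. Simplifying adversarially robust PAC learning with tolerance. arXiv:2502.07232, 2025.
- Bernstein, A. and Shimkin, N. Response-based approachability with applications to generalized no-regret problems. *JMLR*, 2015.
- Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- Bhattacharjee, R. and Chaudhuri, K. When are non-parametric methods robust? *ICML*, 2020.
- Bronshtein, E. M. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.
- Cesa-Bianchi, N., Gaillard, P., Gentile, C., and Gerchinovitz, S. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
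- Chen, J., Raghuram, J., Choi, J., Wu, X., Liang, Y., and Jha, S. Stratified adversarial robustness with rejection. *ICML*, 2023.
- Devroye, L. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE TPAMI*, 1982.
- Gottlieb, L.-A., Kontorovich, A., and Krauthgamer, R. Efficient classification for metric data. *IEEE Trans. Inf. Theory*, 2014.
- Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Han, Y., Zhou, Z., Flores, A., Ordentlich, E., and Weissman, T. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.
- Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- Jog, V. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. *IEEE Trans. Inf. Theory*, 2021.
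- Montasser, O. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- Montasser, O., Hanneke, S., and Srebro, N. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
- Montasser, O., Shetty, A., and Zhivotovskiy, N. Beyond worst-case online classification: VC-based regret bounds for relaxed benchmarks. arXiv:2504.10598, 2025.
- Picard, J.-C. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 1976.
- Tramèr, F. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.
- Yang, Y.-Y., Rashtchian, C., Wang, Y., and Chaudhuri, K. Robustness for non-parametric classification: A generic attack and defense. *AISTATS*, 2020.
- Zhang, Y., Peng, J., and Yang, Y. Nonparametric classification under adversarial attacks: Decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.

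# Supplementary Material

Appendix A proves Lemma 1 and describes the effect of widening. Appendix B proves the statistical upper bounds, Appendix C the computational claims, and Appendix D the lower bounds.

## A Sets and Widened Classifiers

For compact $S\subseteq Z$, let $v_{S,y}(u)=\operatorname{dist}(u,S_y)\vee\epsilon$. This function is $1$-Lipschitz, or identically infinite if $S_y$ is empty. Define

$$a_S(x,y)=\min_{y'\ne y}v_{S,y'}(x),\qquad b_S(x,y)=\max_{u\in\mathcal N(x,\epsilon)}v_{S,y}(u)-\epsilon,$$

$$G_{S,\gamma}=\mathbf 1\{b_S>\gamma\}\vee\phi(a_S-\gamma).$$

We claim that

$$\lambda_{f_{S,\gamma}}\le G_{S,\gamma}\qquad\text{and}\qquad G_{S,0}\le g_S.\tag{1}$$

Suppose $b_S(x,y)\le\gamma$. Every $u\in\mathcal N(x,\epsilon)$ then has $v_{S,y}(u)\le\epsilon+\gamma$, so it is labeled $y$ or rejected. If it is rejected, some $y'\ne y$ has $v_{S,y'}(u)\le\epsilon+\gamma$. This implies $\|u-x\|\ge a_S(x,y)-\gamma-\epsilon$, which proves the first inequality. The second holds because $b_S=0$ and $\phi(a_S)=g_S$ on $S$.

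**Proof of Lemma 1.** The first claim follows from (1). For the converse, note that $\lambda_f=1$ outside $S(f)$. Take $(x,y),(x',y')\in S(f)$ with $y\ne y'$ and $r=\|x-x'\|\le2\epsilon$. The point of the segment $[x,x']$ at distance $(r-\epsilon)_+$ from $x$ lies in both $\epsilon$-balls, so $f$ must reject it. Hence $\lambda_f(x,y)\ge\phi(r)$. For $r>2\epsilon$ we have $\phi(r)=0$. Finally, intersecting $S$ with $\operatorname{supp}P$ cannot increase $Pg_S$. ∎

Define the pseudometric $\rho(S,S')=\max_y\sup_u|v_{S,y}(u)-v_{S',y}(u)|$, with $|\infty-\infty|=0$. If $\rho(S,S')\le\delta$, then $b_{S'}\le b_S+\delta$ and $a_{S'}\ge a_S-\delta$. Therefore

$$\rho(S,S')\le\delta\quad\Longrightarrow\quad G_{S',\gamma+\delta}\le G_{S,\gamma}+\omega(2\delta).\tag{2}$$

## B Upper Bounds

### B.1 Entropy

**Lemma 2.** *For $0<\gamma\le\epsilon$, the compact subsets of $Z$ have a $\gamma$-net under $\rho$ of cardinality at most $\exp(C\gamma^{-(d-1)/q})$.*

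*Proof.* We use the theorem of Bronshtein (1976). On a fixed $m$-dimensional cube, the convex functions bounded by $\Lambda$ and with Lipschitz constant at most $\Lambda$ have a sup-norm $\gamma$-cover of logarithmic size $O(1+(\Lambda/\gamma)^{m/2})$.

Split $K$ into a constant number of congruent closed cubes $I$. Choose them so small that the concentric cube $I'$ of three times the side has diameter at most $\epsilon$. Since $v_{S,y}$ is the minimum over $I$ of $\operatorname{dist}(\cdot,S_y\cap I)\vee\epsilon$, it suffices to cover the functions $F_E\vee\epsilon$. Here $F_E=\operatorname{dist}(\cdot,E)$, and $E\subseteq I$ is nonempty and compact.

On $I'$ we have $F_E\vee\epsilon=\epsilon$. Outside $I'$,

$$F_E(u)=\min_{w\in\partial I'}\big(\|u-w\|+F_E(w)\big).$$

So it suffices to cover the restrictions of $F_E$ to each facet of $I'$.

For $x\in I$ and $w,w'$ in one facet, there is a uniformly bounded vector $\xi_{x,w}$ with

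$$\|w'-x\|\le\|w-x\|+\langle\xi_{x,w},w'-w\rangle+C|w'-w|^q.$$

If $q=1$, take $\xi_{x,w}=0$. Otherwise take the gradient of the norm at $w-x$. This gradient is $(q-1)$-Hölder on compact sets that avoid the origin.

For all $s\ge0$ we have $s^q\le\gamma+\gamma^{1-2/q}s^2$. Put $\Lambda=C\gamma^{1-2/q}$ and

$$\tilde F_E(w')=\inf_{x\in E,\ w}\big(\|w-x\|+\langle\xi_{x,w},w'-w\rangle+\Lambda|w'-w|^2\big),$$

where $w$ ranges over the facet. Then $F_E-C\gamma\le\tilde F_E\le F_E$ on the facet. The function $\Lambda|w'|^2-\tilde F_E(w')$ is a supremum of affine functions with coefficients $O(\Lambda)$. Bronshtein's theorem covers these functions with logarithmic size $O((\Lambda/\gamma)^{(d-1)/2})=O(\gamma^{-(d-1)/q})$.

Take the product of these covers over facets, cubes and labels. Rescale $\gamma$ by a constant and choose one set from each nonempty class of the resulting cover. ∎

### B.2 One-Sided Chaining

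Call a Borel function $G:Z\to[0,1]$ *attainable* if $G\ge\lambda_f$ for some $f$. Such a function satisfies $PG\ge L^*(P)$ for every $P$.

**Lemma 3.** *Let $g^*:Z\to[0,1]$ satisfy $P_ng^*=L^*(P_n)$. Let $G_0=1,G_1,\dots,G_J$ be attainable, with $G_j\le g^*+2^{-j}$. Let $\eta_j\in(0,1/2]$ and $B\ge0$. Suppose that a probability measure $Q$ satisfies*

$$|QA-P_nA|\le\eta_j\,(P_nA+QA+B2^{-j})\tag{3}$$

*for $1\le j\le J$, where $A$ is the positive or the negative part of $G_j-G_{j-1}$. Then*

$$QG_J\le L^*(P_n)+2^{-J}+(24+4B)\sum_{j=1}^J\eta_j2^{-j}.$$

*Proof.* Attainability gives $P_n(G_j-g^*)\ge0$. Hence

$$P_n|G_j-g^*|=2P_n(G_j-g^*)_+-P_n(G_j-g^*)\le2\cdot2^{-j},$$

and so $P_n|G_j-G_{j-1}|\le6\cdot2^{-j}$.

Since $\eta_j\le1/2$, inequality (3) implies $|QA-P_nA|\le4\eta_jP_nA+2B\eta_j2^{-j}$. Adding the bounds for the two parts gives

$$(Q-P_n)(G_j-G_{j-1})\le(24+4B)\eta_j2^{-j}.$$

Sum over $j$, and use $(Q-P_n)G_0=0$ and $P_nG_J\le L^*(P_n)+2^{-J}$. ∎

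**Choice of Scales.** Let $\ell$ be continuous. Choose $\gamma_j\in(0,\epsilon]$ with $\omega(2\gamma_j)\le2^{-j}$, and let $\mathcal C_j$ be a $\gamma_j$-net from Lemma 2. Put $\mathcal G_0=\{1\}$ and $\mathcal G_j=\{G_{S,\gamma_j}:S\in\mathcal C_j\}$. These functions are attainable by (1).

Let $\mathcal A_j$ consist of the positive and negative parts of $G-G'$, for $G\in\mathcal G_j$ and $G'\in\mathcal G_{j-1}$. Choose non-decreasing numbers $H_j\ge j\vee\log|\mathcal C_j|$, so that $|\mathcal A_j|\le2e^{2H_j}$. For $J\ge1$ with $2^JH_J\le n/4$, set

$$\eta_j=\sqrt{2^jH_j/n},\qquad\Psi=2^{-J}+\sum_{j=1}^J\sqrt{2^{-j}H_j/n}.\tag{4}$$

Given the data, let $\hat S$ be the minimizer in Algorithm 1 and put $g^*=g_{\hat S}$. Choose $S^j\in\mathcal C_j$ with $\rho(S^j,\hat S)\le\gamma_j$, and put $G_j=G_{S^j,\gamma_j}$. By (1) and (2),

$$G_j\le g^*+2^{-j}\qquad\text{and}\qquad G_{\hat S,2\gamma_J}\le G_J+2^{-J}.\tag{5}$$

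Thus Lemma 3 applies whenever (3) holds on every $\mathcal A_j$.

For a regular loss we take $\gamma_j\asymp2^{-j/\tau}$, $H_j=C2^{j\theta}$, and the largest admissible $J$. The finitely many $n$ with no admissible $J$ are absorbed into the constants. Then $2^{-J}\asymp n^{-1/(1+\theta)}$, and summing the geometric series gives

$$\Psi\asymp\begin{cases}n^{-1/2}&\text{if }\theta<1,\\ n^{-1/2}\log n&\text{if }\theta=1,\\ n^{-1/(1+\theta)}&\text{if }\theta>1.\end{cases}\tag{6}$$

### B.3 Statistical Claims of Theorem 3

Let the data be i.i.d. from $Q$. For $A:Z\to[0,1]$ and $\eta\le1$, we have $Qe^{\pm\eta(A-QA)}\le e^{\eta^2QA}$. Markov's inequality gives

$$\Pr\big(|P_nA-QA|>\eta_jQA+B\eta_j2^{-j}\big)\le2e^{-BH_j}.$$

For $B\ge3$, the probability that (3) fails for some $j$ and some $A\in\mathcal A_j$ is therefore at most $\sum_j4e^{-(B-2)j}\le8e^{2-B}$. So the smallest $B\ge0$ for which all these inequalities hold has expectation at most $6$.

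Lemma 3, (1) and (5) show that $\hat f=f_{\hat S,2\gamma_J}$ satisfies

$$L^*(Q)\le Q\lambda_{\hat f}\le L^*(P_n)+(24+4B)\Psi.\tag{7}$$

Since $\mathbb EL^*(P_n)\le L^*(Q)$, the expected excess loss is at most $48\Psi$.

Inequality (7) also gives $\mathbb E(L^*(Q)-L^*(P_n))_+\le48\Psi$. In the other direction, $L^*(P_n)\le P_n\lambda_f$ for every fixed $f$. Taking $f$ nearly optimal for $Q$ gives $\mathbb E(L^*(P_n)-L^*(Q))_+\le n^{-1/2}$. Both claims now follow from (6). ∎

### B.4 Arbitrary Sequences

**Lemma 4.** *Let $n\ge4$, and let $\mathcal G$ be a finite family of attainable functions. Take finitely many tests $A:Z\to[0,1]$, with rates $\eta_A\in(0,1/2]$ and weights $\nu_A>0$ of sum at most one. There is an online learner such that, for every sequence, some probability measure $Q$ satisfies*

$$\frac1n\sum_t\mathbb E\lambda_{f_t}(z_t)\le\min_{G\in\mathcal G}QG+\frac3{\sqrt n}$$

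*and, for every test $A$,*

$$|QA-P_nA|\le\eta_A(P_nA+QA)+\frac{\log(5/\nu_A)}{n\eta_A}.\tag{8}$$

*Proof.* Keep a weight $w_0$, initially $1$, with rate $\eta_0=n^{-1/2}$. For each test keep two weights $w_{A,\pm}$, initially $\nu_A$, with rate $\eta_A$. In round $t$, set

$$\psi=\frac1{\eta_0w_0}\sum_A\eta_A(w_{A,+}-w_{A,-})A.$$

Consider the zero-sum game with payoff $G(z)-\psi(z)$. The payoff is bounded and $\mathcal G$ is finite. By the minimax theorem, there are a convex combination $\pi_t$ of members of $\mathcal G$ and a finitely supported distribution $Q_t$ with

$$\sup_z\big(\pi_t(z)-\psi(z)\big)\le\min_GQ_tG-Q_t\psi+1/n.\tag{9}$$

Draw $G$ according to the coefficients of $\pi_t$, and play a classifier whose loss is at most $G$. After observing $z_t$, put

$$r_0=\pi_t(z_t)-\min_GQ_tG,\qquad r_{A,\pm}=\pm(Q_tA-A(z_t)).$$

Multiply each weight $w_i$ by $1+\eta_ir_i$.

By (9), the total weight changes by

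$$\eta_0w_0\big(r_0+Q_t\psi-\psi(z_t)\big)\le\eta_0w_0/n.$$

It starts at no more than $3$, so it never exceeds $3e^{\eta_0}<5$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, an index $i$ with initial weight $\nu_i$ satisfies

$$\sum_tr_{i,t}\le\eta_i\sum_tr_{i,t}^2+\frac{\log(5/\nu_i)}{\eta_i}.$$

Let $Q=\frac1n\sum_tQ_t$. The index $0$ gives the first claim, because $\frac1n\sum_t\min_GQ_tG\le\min_GQG$. The other indices give (8), because $r_{A,\pm}^2\le Q_tA+A(z_t)$. ∎

**Proof of Theorem 1(a) and the Upper Bound in Theorem 2.** Apply Lemma 4 with $\mathcal G=\mathcal G_J$. For each $j\le J$, use every $A\in\mathcal A_j$ as a test with rate $\eta_j$ and weight $2^{-j}/|\mathcal A_j|$.

We have $\log(5/\nu_A)\le6H_j$ and $H_j/(n\eta_j)=\eta_j2^{-j}$. Thus (8) implies (3) with $B=6$, and Lemma 3 gives

$$\mathcal R_n\le48\Psi+3/\sqrt n.$$

For a regular loss, apply (6). For a general continuous loss, fix $J$ and let $n\to\infty$. This gives $\limsup_n\mathcal R_n\le48\cdot2^{-J}$ for every $J$. ∎

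### B.5 Proof of Proposition 1

For (a), add the rejection loss to the example as a third coordinate. Protected sets remain subsets of $K\times[k]$, and $\lambda_f$, $g_S$ and $G_{S,\gamma}$ are evaluated with the example's own loss. The nets and the classifiers $f_{S,\gamma}$ do not involve that loss. Lemma 1, (1) and (2) hold for each example separately. The arguments of B.2–B.4 therefore apply to the enlarged example space.

For (b), take a $\gamma$-cover of $K$. Its labeled subsets form a $\gamma$-net under $\rho$ of logarithmic size $O(k\gamma^{-s})$. Use this in place of Lemma 2. ∎

## C Efficient Implementation

### C.1 The Minimum Cut in Theorem 3

Consider $m$ items with weights $\mu_i\ge0$ and labels in $\{1,2\}$. Oppositely labeled items have costs $c_{ij}\in[0,1]$, which need not be symmetric. A deleted item pays $1$. A kept item $i$ pays the largest $c_{ij}$ over kept items $j$ of the other label. We minimize the weighted sum of payments.

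For each $i$, list the distinct values among $0$, $1$ and the $c_{ij}$ as $0=c_i^0<\dots<c_i^{m_i}=1$. Introduce a Boolean variable $\sigma_i$ indicating deletion. For $1\le l\le m_i$, introduce a Boolean variable $\zeta_{i,l}$ with cost $\mu_i(c_i^l-c_i^{l-1})$. Impose

$$\sigma_i\le\zeta_{i,l}\quad\text{for all }l,\qquad\qquad\sigma_j+\zeta_{i,l}\ge1\quad\text{whenever }c_{ij}\ge c_i^l.$$

For fixed $\sigma$, the cheapest feasible $\zeta$ has exactly the required objective value.

Now complement all variables belonging to items of label $2$. Every constraint becomes an inequality of the form $\alpha\le\beta$ between two variables. Minimizing a linear function under such constraints is the minimum closure problem. It is solved by one minimum cut with a node for each variable (Picard, 1976). There are $O(m^2)$ variables, which completes the proof of Theorem 3. ∎

### C.2 Proof of Theorem 4

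**A Volume Bound.** Let $W$ be a union of open or closed balls of one radius $r\in[\epsilon,2\epsilon]$, with centers in a fixed bounded set. We claim that for small $\gamma$, the $\gamma$-neighborhood of $\partial W$ has volume $O(\gamma)$.

Split the centers into $O(1)$ groups of diameter at most $r/2$. It suffices to treat one group, and we place the origin at one of its centers. Each ball is then convex and contains $\mathcal N(0,r/4)$. With $\kappa=8\gamma/r<1$, it follows that

$$W+\mathcal N(0,2\gamma)\subseteq(1+\kappa)W,\qquad(1-\kappa)W+\mathcal N(0,2\gamma)\subseteq W.$$

So the neighborhood lies in $(1+\kappa)W\setminus(1-\kappa)W$, which has volume $O(\gamma)$.

**The Learner.** Take nested dyadic partitions of $K$ into cubes of diameter $\gamma_j\asymp2^{-j/\tau}$, with $\omega(2\gamma_j)\le2^{-j}$. A level-$j$ *cell* is such a cube together with a label.

For a set $U$ of level-$j$ cells, define $\Gamma_U=1$ on cells outside $U$. On a cell $I\in U$, let $\Gamma_U$ be the largest $\phi(\operatorname{dist}(I,I'))$ over oppositely labeled $I'\in U$, or $0$ if there is none. If $\bar U$ is the closure of the union of these cells, then $\Gamma_U\ge g_{\bar U}$. Hence $\Gamma_U$ is attained by $f_{\bar U,0}$.

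Put $H_j=2^{j(d-1)/\tau}\log n$. Take the largest $J$ with $2^JH_J\le n/4$, and define $\eta_j$ and $\Psi$ by (4). Then $\Psi=\widetilde O(n^{-\tau/(\tau+d-1)})$, and there are $O(n^2)$ cells in total.

Apply Lemma 4 with $\mathcal G$ consisting of all $\Gamma_U$ at level $J$. The tests are the indicators of cells of levels $j\le J$, with rates $\eta_j$ and equal weights.

**Running Time.** All functions in the game (9) are constant on level-$J$ cells. The game is the linear program

$$\text{maximize }h-Q\psi\quad\text{subject to }h\le Q\Gamma_U\text{ for all }U,$$

over real $h$ and distributions $Q$ on cells. Appendix C.1 gives a separation oracle. The ellipsoid method then finds an optimal solution and a sparse optimal dual solution in polynomial time (Grötschel et al., 1988). These are $Q_t$ and $\pi_t$. All weights lie between $2^{-O(n)}$ and $5$, and the slack $1/n$ in (9) permits rounding. Polynomially many bits therefore suffice.

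**Regret.** Let $f$ be optimal for $P_n$, and put $S=S(f)$ and $g^*=g_S$. Lemma 1 gives $P_ng^*=L^*(P_n)$. Let $U_j$ be the set of level-$j$ cells meeting $S$, identified with their union, and put $G_j=\Gamma_{U_j}$.

For $z=(x,y)$, let $a(z)$ be the distance from $x$ to the part of $S$ with the other label. On $U_j$,

$$\phi(a)\le G_j\le\phi(a-2\gamma_j).$$

In particular, $G_j\le g^*+2^{-j}$ everywhere. Since $U_j\subseteq U_{j-1}$, for $j\ge2$ we also have

$$|G_j-G_{j-1}|\le\mathbf 1_{U_{j-1}\setminus U_j}+\big(\phi(a-2\gamma_{j-1})-\phi(a)\big).$$

We bound the Lebesgue integral of each term.

- The set $K\setminus S_y$ is the intersection of $K$ with a union of $\epsilon$-balls. Their centers are the points near $K$ that $f$ assigns to the other label. The first term is supported within $\gamma_{j-1}$ of the boundary of this union, so its integral is $O(\gamma_{j-1})$.
- The second term equals $\int_0^1\mathbf 1\{\phi(a)\le s<\phi(a-2\gamma_{j-1})\}\,ds$. For each $s$, the indicated set is empty or has the form $\{r\le a<r+2\gamma_{j-1}\}$ with $r\in[\epsilon,2\epsilon]$. The volume bound again gives $O(\gamma_{j-1})$.

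Since $\gamma_{j-1}\asymp\gamma_j$, each of the two parts of $G_j-G_{j-1}$ is a nonnegative combination of level-$j$ cell indicators with coefficient sum

$$O(\gamma_j^{1-d})=O(2^{j(d-1)/\tau}).$$

This also holds for $j=1$, where there are $O(1)$ cells. Sum (8) with these coefficients and use $\log(5/\nu_A)=O(\log n)$. This gives (3) with $B=O(1)$.

Lemmas 3 and 4 now bound the average regret by $O(\Psi)$. Optimality for $p\in\{1,\infty\}$ follows from Theorem 2. ∎

## D Lower Bounds

All constructions use two labels.

### D.1 Parallel Blocks

**Lemma 5.** *There is a vector $e$ with $\|e\|=1$ such that, for every small $\gamma>0$, there are $M\ge c\gamma^{-(d-1)/q}$ points $\xi_i\in[-\epsilon/2,\epsilon/2]^d$ satisfying*

$$\|re+\xi_i-\xi_j\|\ge|r|\qquad\text{for all }r\in\mathbb R\text{ and all }i,j,$$

$$\|re+\xi_i-\xi_j\|\ge r+2\gamma\qquad\text{for }r\in[\epsilon/2,3\epsilon]\text{ and }i\ne j.$$

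*Proof.* We choose $e$ and a hyperplane $\Pi$. For $p\le2$, take $e=e_1$ and $\Pi=e_1^\perp$. Then $\|re+\xi\|^p=|r|^p+\|\xi\|^p$ for $\xi\in\Pi$.

For $p>2$, take $e$ proportional to $(1,\dots,1)$, and let $\Pi$ consist of the vectors with coordinate sum zero. Jensen's inequality gives $\|re+\xi\|\ge|r|$ on $\Pi$.

In each case, $\|re+\xi\|\ge r+c|\xi|^q$ for $r\in[\epsilon/2,3\epsilon]$ and all sufficiently small $\xi\in\Pi$. For $p\le2$, this follows from the identity above. For $2<p<\infty$, it follows from a second-order expansion of $\|re+\xi\|^p$, whose linear term vanishes. For $p=\infty$, the largest coordinate of $\xi$ is at least $c|\xi|$.

Take a grid of spacing $C\gamma^{1/q}$ in a small fixed ball of $\Pi$. ∎

We place a copy of one labeled configuration, called a *block*, on each line $\xi_i+\mathbb Re$. Each block has probability $1/M$. Blocks of length at most $3\epsilon$ fit, after translation, in a cube of side $4\epsilon$. By Lemma 5, moving one of two points to its position in another block does not decrease their distance.

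Given $f$, call a point *kept* if it lies in $S(f)$. By Lemma 1, the total robust loss of $f$ is at least the average of the block losses. Here a block loss is computed from $g_S$ using only the kept points of that block. Conversely, every finite set $S$ gives $L^*(Q)\le Qg_S$.

### D.2 Proof of Theorem 1(b)

**Step Losses.** This case uses the pairing argument of Montasser et al. (2019). Put $r_0=(1+\alpha_0)\epsilon$. A block consists of two oppositely labeled points at distance $r_0-\gamma$. An independent fair bit decides which of them carries the mass of the block.

Oppositely labeled support points are at distance at least $r_0+\gamma$, so $L^*=0$. Every classifier has loss $1$ on at least one point of each block. On an unsampled block, the learner therefore has expected loss at least $1/2$. Thus $\mathcal E_n\ge(1-n/M)/2$, and we let $\gamma\to0$.

**Choosing a Jump.** Now let $\ell$ be any discontinuous loss. The jumps of $\phi$ lie in $[\epsilon,2\epsilon]$. Choose one, at $r_1$, and put $\kappa=(1-\phi(r_1+))/4>0$. Choose $\delta>0$ with

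$$2\delta\le\kappa^2\qquad\text{and}\qquad\delta\le\phi(r_1-)-\phi(r_1+).$$

Let $r_0\ge r_1$ be the last point at which $\phi$ jumps by at least $\delta$. For small $\gamma>0$, put $s=r_0+\gamma$ and $a=\phi(s)$. Then

$$a\le1-4\kappa\qquad\text{and}\qquad\phi(r_0-\gamma)\ge a+\delta.$$

All jumps on $[s,3\epsilon]$ are smaller than $\delta$, and $\phi(3\epsilon)=0$. Hence $\phi([s,3\epsilon])$ meets every closed subinterval of $[0,a]$ of length $\delta$.

Put $m=\lceil1/\delta\rceil+2$. For $1\le l\le\lfloor a/\delta\rfloor$, choose $s_l\in[s,3\epsilon]$ with $\phi(s_l)\in[(l-1)\delta,l\delta]$. For the remaining $l\le m$, put $s_l=s$. With $a_0=0$ and $a_l=\phi(s_l)$, we obtain

$$0\le a_l-a_{l-1}\le2\delta,\qquad a_m=a.$$

**The Block.** Place points $u_0,\dots,u_m,w,w',u'_m,\dots,u'_0$ on a line, with alternating labels and consecutive gaps

$$s_1,\dots,s_m,\quad s,\quad r_0-\gamma,\quad s,\quad s_m,\dots,s_1.$$

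Any three consecutive gaps sum to more than $2\epsilon$, so only adjacent points impose costs on each other. The blocks fit in a cube of side $D=(6m+10)\epsilon$, which does not depend on $\gamma$.

The *anchors* $u_l$ and $u'_l$ each have weight $\kappa^l$. An independent fair bit selects one of the *probes* $w,w'$. The selected probe has weight $\mu=\kappa^{m+1}$, and the other has weight zero. The total weight is less than $3$, and we normalize it at the end.

The reference solution keeps all anchors and the selected probe. Within a block, $u_l$ and $u'_l$ pay $a_{l+1}$ for $l<m$. The points $u_m$ and $u'_m$ and the selected probe pay $a$. Other blocks do not raise these payments. The only pair that could do so consists of two opposite probes, and in different blocks these are at distance at least $r_0+\gamma=s$.

**Deviations Are Costly.** Consider any other set of kept points in a block. Deleting $u_l$ raises its weighted loss by at least $(1-a)\kappa^l\ge4\kappa^{l+1}$. A kept anchor $u_l$ can save in only two ways.

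- If $u_{l-1}$ is deleted, it saves at most $\kappa^l$. Charge this to $u_{l-1}$.
- Otherwise, if $u_{l+1}$ is deleted, it saves at most $2\delta\kappa^l\le\kappa^{l+2}$. Charge this to $u_{l+1}$.

Each deleted anchor $u_l$ receives total charge at most $2\kappa^{l+1}$. The same holds for the primed anchors. So if any anchor is deleted, the anchors lose at least $2\mu$ in total, while the selected probe saves at most $\mu$.

If all anchors are kept, the selected probe pays at least $a$. It pays at least $a+\delta$ unless it is the only kept probe.

In every case, the excess block loss is nonnegative. It is at least $\mu\delta$ unless the selected probe is the only kept probe.

Choose $\gamma$ so small that $M\ge2n$. At least half of the blocks are unsampled, and their bits remain fair given the sample. Averaging over the bits and normalizing gives $\mathcal E_n\ge\mu\delta/12$. This constant does not depend on $n$. ∎

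### D.3 The Lower Bound in Theorem 2

Choose $r_1\in[\epsilon,2\epsilon)$ with $0<\phi(r_1)\le1/8$. For every small $\gamma$, there is $r\in[\epsilon,2\epsilon]$ such that

$$\phi(r)\le1/8\qquad\text{and}\qquad\Delta:=\phi(r)-\phi(r+\gamma)\asymp\gamma^\tau.$$

For a Lipschitz loss, move from $r_1$ to $2\epsilon$ in steps of length $\gamma$ and take the step with the largest drop. For a ramp loss with $\tau<1$, take $r=2\epsilon-\gamma$. Put $a=\phi(r+\gamma)$, so that $a+\Delta\le1/8$.

For $\sigma\in\{0,1\}^M$, define $Q_\sigma$ by giving block $i$ the following three points.

| Point | Position | Label | Mass within the block |
|---|---|---|---|
| anchor | $0$ | 1 | $1/2$ |
| probe | $r$ | 2 | $2\Delta\sigma_i$ |
| anchor | $r+\gamma$ | 2 | $1/2-2\Delta\sigma_i$ |

If an anchor is deleted, the block loss is at least $1/4$. If both anchors are kept, the block loss is

$$\begin{cases}a+\Delta/2+2\Delta^2\sigma_i&\text{if the probe is kept,}\\ a+2\Delta(1-a)\sigma_i&\text{if the probe is deleted.}\end{cases}$$

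The best choice keeps both anchors and keeps the probe exactly when $\sigma_i=1$. Its loss is at most $1/8$, and every other choice is worse by at least $\Delta/2$.

These choices can be made in all blocks at once. Every kept point already pays at least $a$, and Lemma 5 bounds all costs between blocks by $a$. Let $\hat\sigma_i$ indicate whether the learner keeps probe $i$. We obtain

$$Q_\sigma\lambda_{\hat f}-L^*(Q_\sigma)\ge\frac{\Delta}{2M}\sum_{i=1}^M\mathbf 1\{\hat\sigma_i\ne\sigma_i\}.$$

Flipping $\sigma_i$ changes the law of the sample by at most $2n\Delta/M$ in total variation. Take $\gamma=cn^{-1/(\tau(1+\theta))}$ with $c$ small enough that $2n\Delta/M\le1/2$. For uniform $\sigma$, each bit is then estimated incorrectly with probability at least $1/4$. Hence

$$\mathcal E_n\ge\Delta/8\ge c'n^{-1/(1+\theta)}.$$

It remains to prove $\mathcal E_n\ge cn^{-1/2}$. Take two oppositely labeled points at distance $r_1$, and put $b=\phi(r_1)$. Give the lighter point mass $b\pm\eta$, where $\eta=c/\sqrt n\le b/2$.

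Keeping both points costs $b$. Deleting only the lighter point costs $b\pm\eta$. Deleting the heavier point costs at least $1/2$. So a wrong decision about the lighter point has excess loss at least $\eta$.

The two sample laws have Kullback–Leibler divergence $O(n\eta^2/b)$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. The learner therefore decides wrongly with probability at least $1/4$ under one of them, and $\mathcal E_n\ge\eta/4$. ∎
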